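# A DIRECT CONSTRUCTION FOR THE WEIGHTED APPROXIMATION OF UNIFORM QUANTILE AND EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

We give a short proof of the inequality of Csörgő, Csörgő, Horváth and Mason, by which the uniform quantile process stays within order $n^{-1/2}\log d$ of a Brownian bridge at distance at most $d/n$ from the endpoints. The inequality is obtained for all $1\le d\le n$, with no restriction on the deviation in its exponential bound. The proof uses no earlier strong approximation, no embedding theorem and no quantile coupling estimate. The bridge is an explicit series, whose coefficients are the dyadic splits of the interpolated order statistics multiplied by independent chi variables. The weighted approximations with rate $n^{-\nu}$ follow, for $0\le\nu<\frac12$ in the quantile case and for $0\le\nu<\frac14$ in the empirical case.

*AMS 2020 subject classifications.* Primary 60F17; secondary 60F15, 62G30.

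*Key words and phrases.* Uniform quantile process, weighted approximation, Brownian bridge, Dirichlet process, dyadic scheme.

## 0. Introduction

Consider independent uniform random variables (rv) $U_1,U_2,\dots$ on $(0,1)$. Write $G_n$ for the right-continuous empirical distribution function of $U_1,\dots,U_n$ and $U_{1,n}\le\dots\le U_{n,n}$ for their order statistics, and put $U_{0,n}=0$, $U_{n+1,n}=1$. Let $U_n(s)=U_{k,n}$ for $(k-1)/n<s\le k/n$, with $U_n(0)=U_{1,n}$. The *empirical* and *quantile processes* are

$$\alpha_n(s)=n^{1/2}(G_n(s)-s),\qquad u_n(s)=n^{1/2}(s-U_n(s)),\qquad 0\le s\le1 .$$

M. Csörgő, S. Csörgő, Horváth and Mason (1986), referred to below as CsCsHM, constructed Brownian bridges $B_n$ for which

$$P\Big\{\sup_{0\le s\le d/n}n^{1/2}|u_n(s)-B_n(s)|\ge a\log d+x\Big\}\le be^{-cx} \tag{0.1}$$

when $n_0\le d\le n$ and $0\le x\le d^{1/2}$, together with the same bound on $[1-d/n,1]$. Here $n_0,a,b,c$ are positive constants. This is their Theorem 1.1. From it they derived the weighted approximations on which their invariance principles rest, among them

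$$\sup_{\lambda/n\le s\le1-\lambda/n}\frac{n^{\nu}|u_n(s)-B_n(s)|}{(s(1-s))^{1/2-\nu}}=O_P(1),\qquad 0\le\nu<\tfrac12,\quad\lambda>0, \tag{0.2}$$

and its analogue for $\alpha_n$ with $0\le\nu<\frac14$.

Their proof, like that of M. Csörgő and Révész (1978) for $d=n$, starts from the partial sum theorem of Komlós, Major and Tusnády (1975, 1976), and most of the difficulty lies in that theorem. The shorter route to (0.2) of M. Csörgő and Horváth (1986) also depends on it. Mason (1991) used the Skorokhod embedding instead, which gives (0.2) for $\nu<\frac14$ but does not give (0.1). Mason and van Zwet (1987) proved the dual inequality for $\alpha_n$, which we do not treat, by refining the Komlós–Major–Tusnády construction.

That construction has two parts: a sharp coupling of one rv with a normal rv, and a dyadic scheme which assembles such couplings. Chatterjee (2012) and Krishnapur (2020) found new proofs of the one-dimensional estimates needed for the simple random walk, the latter also for the empirical process. The work closest to ours is that of Bouzebda and Nessigha (2026, proof of Theorem 2.9). To approximate spacings at the global rate $n^{-1/2}\log n$, they place uniform order statistics and a bridge on one dyadic tree, using a lemma that compares the symmetric beta law with the normal law.

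In this paper the one-dimensional estimate is replaced by an identity. For every real $m>0$,

$$\tfrac12(1+Y)\sim\text{beta}(\tfrac m2,\tfrac m2),\quad R^2\sim\chi^2_{m+1},\quad Y,\ R\ge0\text{ independent}\quad\Longrightarrow\quad RY\sim N(0,1). \tag{0.3}$$

For integer $m$ this is the polar decomposition of a normal vector, $Y$ being a coordinate of a uniform point on the sphere. Since $R$ differs from $m^{1/2}$ by an amount of order one, (0.3) couples $m^{1/2}Y$ to a normal rv with error of order $m^{-1/2}$, which is the accuracy that a dyadic scheme requires. To make every split symmetric, whatever $n$ may be, we interpolate the order statistics by a Dirichlet process. The bridge is then a function of the given sample and of independent auxiliary rv, so no probability spaces have to be glued together.

The ingredients are classical. The Dirichlet process and its independent beta splits are due to Ferguson (1973, 1974). The dyadic scheme, the control of the error by a sum of squares along a branch, and the stopping of the scheme at the scale of the permitted error come from Komlós, Major and Tusnády (1975); see Pollard (2002, Chapter 10). We have not found (0.3) used in such a scheme before.

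Section 1 proves (0.1) at both endpoints, for all $1\le d\le n$ and $x\ge0$. Section 2 deduces the weighted approximations for $u_n$ and $\alpha_n$.

## 1. An explicit Brownian bridge for the uniform quantile process

For $d\ge1$ set

$$T_d=\{s\in[0,1]:\min(s,1-s)\le d/n\},\qquad M_n(d)=\sup_{s\in T_d}n^{1/2}|u_n(s)-B_n(s)| .$$

**THEOREM 1.1.** *One can define independent uniform rv $U_1,U_2,\dots$ and Brownian bridges $B_1,B_2,\dots$ on a common probability space so that, with absolute positive constants $a,b,c$,*

$$P\{M_n(d)\ge a\log d+x\}\le be^{-cx} \tag{1.1}$$

*for all $n\ge1$, $1\le d\le n$ and $x\ge0$.*

Both inequalities of Theorem 1.1 of CsCsHM are contained in (1.1). We shall use two textbook facts. Let $\gamma$ denote the gamma process, which has nondecreasing paths, starts at $0$ and has independent increments $\gamma(z+h)-\gamma(z)\sim\text{gamma}(h)$.

**FACT 1.** *If $X_1,\dots,X_k$ are independent, $X_i\sim\mathrm{gamma}(p_i)$, then their sum $S\sim\mathrm{gamma}(\sum p_i)$ is independent of $(X_1/S,\dots,X_k/S)$, and $X_1/S\sim\mathrm{beta}(p_1,p_2+\dots+p_k)$. In particular, $\{\gamma(z)/\gamma(1);\,0\le z\le1\}$ is independent of $\gamma(1)$. Also, $(U_{k,n})_{k\le n}$ is distributed as $(\gamma(k)/\gamma(n+1))_{k\le n}$.*

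This gives (0.3) at once. The rv $Y$ has density proportional to $(1-y^2)^{m/2-1}$, so $Y^2\sim\text{beta}(\frac12,\frac m2)$. As $R^2/2\sim\text{gamma}(\frac{m+1}2)$, it follows that $(RY)^2/2\sim\text{gamma}(\frac12)$, and $RY$ is symmetric.

A *dyadic interval of level $j\ge0$* is an interval $I=[k2^{-j},(k+1)2^{-j}]\subset[0,1]$ with $k$ an integer. We write $|I|$ for its length, $I^-$ and $I^+$ for its left and right halves, and

$$h_I(s)=\operatorname{dist}(s,\mathbb R\setminus I)/|I|$$

for the tent of height $\frac12$ over $I$.

**FACT 2** (Lévy's construction). *If the $Z_I$ are independent $N(0,1)$ rv, then*

$$B^J=\sum_{|I|>2^{-J}}|I|^{1/2}Z_Ih_I$$

*converges uniformly, almost surely, to a Brownian bridge $B$. On an interval of level $J$, the remainder $B-B^J$ is a copy of $2^{-J/2}B$ with time rescaled. Moreover, $P\{\sup|B|>y\}\le2e^{-2y^2}$.*

**PROOF OF THEOREM 1.1.** *The construction.* Take a product space carrying the sequence $U_1,U_2,\dots$, copies $H_1,H_2,\dots$ of the process $\{\gamma(z)/\gamma(1);\,0\le z\le1\}$, and rv $R_{n,I}\ge0$ with

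$$R_{n,I}^2\sim\chi^2_{(n+1)|I|+1},$$

all of them independent. Fix $n$, put $N=n+1$, and drop the index $n$ from $R_{n,I}$. Interpolate the order statistics by

$$D\Big(\frac{k-1+z}{N}\Big)=U_{k-1,n}+(U_{k,n}-U_{k-1,n})H_k(z),\qquad 0\le z\le1,\quad 1\le k\le N .$$

Then $D$ is nondecreasing and $D(k/N)=U_{k,n}$. By Fact 1, $D$ is distributed as the Dirichlet process $\{\gamma(Ns)/\gamma(N);\,0\le s\le 1\}$. Write $D(I)$ for its increment over $I$, and set

$$Y_I=\frac{D(I^+)-D(I^-)}{D(I)},\qquad Z_I=R_IY_I .$$

Apply Fact 1 to the increments of $\gamma(N\cdot)$ over the two halves of each interval of level $j$. It shows that $\frac12(1+Y_I)\sim\text{beta}(N|I|/2,N|I|/2)$. It also shows that the $Y_I$ of level $j$ are independent of each other and of the increments of level $j$, which determine all coarser $Y_I$. Hence all the $Y_I$ are independent, and by (0.3) the $Z_I$ are independent $N(0,1)$ rv. We define $B_n$ to be the bridge $B$ of Fact 2.

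Let $D^J$ be the polygon which agrees with $D$ at the multiples of $2^{-J}$. Adding one level of midpoints at a time, we see that

$$s-D^J(s)=\sum_{|I|>2^{-J}}D(I)Y_Ih_I(s).$$

Therefore

$$n(s-D^J(s))-n^{1/2}B^J(s)=\sum_{|I|>2^{-J}}h_I(s)\,Y_I\big(nD(I)-(n|I|)^{1/2}R_I\big). \tag{1.2}$$

We shall bound this sum in terms of the independent rv

$$\xi_I=|Z_I|+|R_I-(n|I|)^{1/2}| .$$

Since $|Y_I|\le1$, we have

$$(n|I|)^{1/2}|Y_I|\le\xi_I . \tag{1.3}$$

If $R^2\sim\chi^2_\kappa$, $r>0$ and $\tau=(1-\kappa/r^2)/2$, then the inequality $\log u\le u-1$ gives

$$Ee^{\tau(R^2-r^2)}=(r/\kappa^{1/2})^{\kappa}e^{(\kappa-r^2)/2}\le e^{-(r-\kappa^{1/2})^2/2}.$$

As $\tau$ has the sign of $r-\kappa^{1/2}$, Markov's inequality yields $P\{|R-\kappa^{1/2}|>y\}\le2e^{-y^2/2}$. For $R_I$ we have $0\le\kappa-n|I|\le2$, and so $P\{\xi_I>2+2y\}\le4e^{-y^2/2}$. Thus there is an absolute constant $0<\theta\le1$ with $E\exp(\theta\xi_I^2)\le2$. By Jensen's inequality,

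$$E\exp(\theta v\xi_I^2)\le2^v,\qquad 0\le v\le1 . \tag{1.4}$$

*The exceptional event.* Let $1\le t\le d\le n$. Put

$$\ell_j=n2^{-j},\qquad v_j=\min\big(1,(d/\ell_j)^{1/2}\big),$$

and choose $J\ge0$ with $t\le\ell_J<2t$. The levels with $\ell_j\ge d$ contribute less than $4$ to $\sum_{j<J}v_j$. The other levels $j<J$ satisfy $2\le\ell_j<d$, so there are at most $\log_2d$ of them. Hence

$$\sum_{j<J}v_j\le4+\log_2d. \tag{1.5}$$

Let $\mathscr I$ be the family of intervals of level $J$ which meet $T_{2d}$. It has at most $2(2d+1)\le6d$ members. For $I\in\mathscr I$, let $[0,1]=I_0\supset I_1\supset\dots\supset I_J=I$ be the dyadic intervals containing $I$, and abbreviate $Y_{I_j},R_{I_j},\xi_{I_j}$ to $Y_j,R_j,\xi_j$. Consider the event $\mathscr E$ that, for every $I\in\mathscr I$,

$$\sum_{j<J}v_j\xi_j^2\le t\qquad\text{and}\qquad\sup_{s\in I}n^{1/2}|B(s)-B^J(s)|\le t . \tag{1.6}$$

For a given $I$, the first inequality fails with probability at most $16de^{-\theta t}$, by (1.4) and (1.5). The second fails with probability at most $2\exp(-2t^2/\ell_J)\le2e^{-t}$, by Fact 2. Consequently

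$$P(\mathscr E^c)\le108d^2e^{-\theta t}. \tag{1.7}$$

*The error on $\mathscr E$.* Fix $I\in\mathscr I$. For $j<J$ we have $v_j\ge(t/\ell_j)^{1/2}$, so (1.3) and (1.6) give

$$|Y_j|\le\Big(\frac t{v_j\ell_j}\Big)^{1/2}\le\Big(\frac t{\ell_j}\Big)^{1/4}\le2^{-(J-j)/4}.$$

Thus $\sum_{j<J}|Y_j|\le6$. Since $nD(I_j)=\ell_j\prod_{i<j}(1\pm Y_i)$, it follows that

$$nD(I)\le2e^6t\qquad\text{and}\qquad|nD(I_j)-\ell_j|\le e^6\ell_j\sum_{i<j}|Y_i| . \tag{1.8}$$

The second bound and (1.3) show that, for $j<J$,

$$\begin{aligned}\big|Y_j\big(nD(I_j)-\ell_j^{1/2}R_j\big)\big|&\le|Y_j|\,|nD(I_j)-\ell_j|+\ell_j^{1/2}|Y_j|\,|R_j-\ell_j^{1/2}|\\&\le e^6\sum_{i\le j}2^{-(j-i)/2}\xi_i\xi_j .\end{aligned}$$

Now let $s\in T_d$, and take $I\in\mathscr I$ containing $s$. Only $I_0,\dots,I_{J-1}$ contribute to (1.2), and

$$h_{I_j}(s)\le\min(1,d/\ell_j)\le v_j\le2^{(j-i)/4}(v_iv_j)^{1/2},\qquad i\le j,$$

the last step because $v_j\le2^{(j-i)/2}v_i$. Hence

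$$\big|n(s-D^J(s))-n^{1/2}B^J(s)\big|\le e^6\sum_{i\le j<J}2^{-(j-i)/4}\,\frac{v_i\xi_i^2+v_j\xi_j^2}2\le7e^6t . \tag{1.9}$$

It remains to replace $D^J$ by $U_n$. We have $U_n(s)=D(s^*)$ for a point $s^*=k/N$ with $|s^*-s|<1/n\le2^{-J}$. This point lies in $T_{2d}$, and so in an interval $I^*\in\mathscr I$ equal or adjacent to $I$. By the monotonicity of $D$ and (1.8),

$$n|U_n(s)-D^J(s)|\le nD(I)+nD(I^*)\le4e^6t . \tag{1.10}$$

Adding (1.9), (1.10) and the second bound of (1.6), we find that $M_n(d)<At$ on $\mathscr E$, where $A=12e^6$. By (1.7),

$$P\{M_n(d)\ge At\}\le108d^2e^{-\theta t},\qquad 1\le t\le d\le n . \tag{1.11}$$

*The other values of $t$.* For $0\le t<1$ the right side of (1.11) exceeds one. For $d<t\le n$, use $M_n(d)\le M_n(t)$ and apply (1.11) with $d=t$. For $t>n$, use $n^{1/2}|u_n|\le n$ and Fact 2 to get

$$P\{M_n(d)\ge At\}\le P\{n^{1/2}\sup|B|>t\}\le2e^{-2t}.$$

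Thus, with an absolute constant $b$,

$$P\{M_n(d)\ge At\}\le bd^2e^{-\theta t/2}\qquad\text{for all }t\ge0 .$$

The choice $t=(4/\theta)\log d+x/A$ gives (1.1), with $a=4A/\theta$ and $c=\theta/(2A)$. ∎

## 2. Weighted approximation of the quantile and empirical processes

All statements below refer to the $U_i$ and $B_n$ just constructed, and to $n\to\infty$. It is convenient to measure the distance from the endpoints by

$$\rho(y)=\rho_n(y)=2+\min(y,n-y),\qquad 0\le y\le n .$$

For any $\lambda>0$ we have

$$\rho(ns)\le(2+4/\lambda)\,ns(1-s),\qquad\lambda/n\le s\le1-\lambda/n . \tag{2.1}$$

The first result contains Theorem 2.1 of CsCsHM.

**THEOREM 2.1.** *We have $\sup_{0\le s\le1}n^{1/2}|u_n(s)-B_n(s)|=O(\log n)$ almost surely, and*

$$\sup_{0\le s\le1}\frac{n^{1/2}|u_n(s)-B_n(s)|}{\log\rho(ns)}=O_P(1). \tag{2.2}$$

*In particular, (0.2) holds for every $0\le\nu<\frac12$ and $\lambda>0$.*

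**PROOF.** The almost sure bound follows from the Borel–Cantelli lemma and (1.1), with $d=n$ and $x=(2/c)\log n$.

Since $M_n(d)=M_n(n)$ for $d>n$, inequality (1.1) is valid for all $d\ge1$. Hence $X_n=\sup_{i\ge1}M_n(2^i)/i$ satisfies

$$P\{X_n>a+x\}\le b\sum_{i\ge1}e^{-cix},$$

and so $X_n=O_P(1)$. Given $s$, choose $i\ge2$ with $2^{i-1}\le\rho(ns)<2^i$. Then $s\in T_{2^i}$ and $i\le3\log\rho(ns)$. The supremum in (2.2) is therefore at most $3X_n$.

Finally, the ratio in (0.2) equals $n^{1/2}|u_n(s)-B_n(s)|/(ns(1-s))^{1/2-\nu}$. Thus (0.2) follows from (2.1), (2.2) and the boundedness of $r^{\nu-1/2}\log r$ for $r\ge2$. ∎

The second result gives the weighted assertions of their Theorem 2.2, with $(\log n)^{3/4}$ in place of $\log n$ at $\nu=\frac14$.

**THEOREM 2.2.** *We have*

$$\sup_{0\le s\le1}\frac{n^{1/2}|\alpha_n(s)-B_n(s)|}{\rho(ns)^{1/4}(\log\rho(ns))^{3/4}}=O_P(1). \tag{2.3}$$

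*Consequently, if $S_n$ is either $[U_{1,n},U_{n,n}]$ or $[\lambda/n,1-\lambda/n]$ with $\lambda>0$ fixed, then*

$$\sup_{s\in S_n}\frac{n^\nu|\alpha_n(s)-B_n(s)|}{(s(1-s))^{1/2-\nu}}=\begin{cases}O_P(1),&0\le\nu<\frac14,\\[2pt]O_P\big((\log n)^{3/4}\big),&\nu=\frac14.\end{cases} \tag{2.4}$$

**PROOF.** Put $\beta(y)=n^{1/2}B_n(y/n)$ for $0\le y\le n$. The letter $K$ will denote rv that are at least $1$ and $O_P(1)$. They may change from line to line, but do not depend on $y$, $k$ or $m$.

We first note that, simultaneously for all integers $0\le k\le n$ and $m\ge1$,

$$\sup_{|y-k|\le m}|\beta(y)-\beta(k)|\le K\big(m\log(\rho(k)+m)\big)^{1/2}. \tag{2.5}$$

Indeed, $\beta$ is distributed as $W(y)-yW(n)/n$ for a Wiener process $W$, and $|y-k|\le(mn)^{1/2}$. By the reflection principle, the left side of (2.5) exceeds $um^{1/2}$ with probability at most $6e^{-u^2/8}$. Since $\rho(k)$ takes each integer value at most twice, the probability that (2.5) fails for some $k,m$ with a constant $x$ in place of $K$ is at most

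$$12\sum_{r\ge2}\sum_{m\ge1}(r+m)^{-x^2/8}.$$

This tends to zero as $x\to\infty$, which proves (2.5).

Now fix $y\in[0,n]$, and let $k=nG_n(y/n)$ and $r=\rho(k)$. Then $n^{1/2}\alpha_n(y/n)=k-y$ and

$$k-nU_{k+1,n}\le k-y\le k-nU_{k,n}.$$

The upper bound is $n^{1/2}u_n(k/n)$ if $k\ge1$, and is $0=\beta(0)$ if $k=0$. The lower bound is the right limit of $n^{1/2}u_n$ at $k/n$ if $k<n$, and is $0=\beta(n)$ if $k=n$. In every case (2.2) gives

$$|k-y-\beta(k)|\le K\log r. \tag{2.6}$$

Since $\beta(0)=\beta(n)=0$, inequality (2.5) with $m=r$ yields $|\beta(k)|\le K(r\log r)^{1/2}$. Hence, by (2.6),

$$|k-y|\le K(r\log r)^{1/2}. \tag{2.7}$$

Apply (2.5) again, with $m$ the right side of (2.7) rounded up. Together with (2.6), this gives

$$|k-y-\beta(y)|\le Kr^{1/4}(\log r)^{3/4}.$$

By (2.7) we also have $r\le\rho(y)+Kr^{3/4}$, so that either $r\le2\rho(y)$ or $r\le(2K)^4$. Thus $r\le K\rho(y)$, and (2.3) is proved.

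For $S_n=[\lambda/n,1-\lambda/n]$, statement (2.4) follows from (2.1), (2.3) and $2\le\rho\le n+2$. This interval contains $[U_{1,n},U_{n,n}]$ with probability at least $1-2\lambda$, and $\lambda$ is arbitrary, so the other case follows as well. ∎

**REMARK 2.1.** The remaining assertion of Theorem 2.2 of CsCsHM is a transfer of the theorem of Kiefer (1970), which we do not reprove. That theorem states that for any sequence of independent uniform rv,

$$\limsup_{n\to\infty}\frac{n^{1/4}\sup_{0\le s\le1}|\alpha_n(s)-u_n(s)|}{(\log n)^{1/2}(\log\log n)^{1/4}}=2^{-1/4}\quad\text{a.s.}$$

Our bridges are all built on one such sequence. The almost sure part of Theorem 2.1 therefore allows $u_n$ to be replaced by $B_n$ here, just as on their space.

## REFERENCES

BOUZEBDA, S. and NESSIGHA, N. (2026). Strong approximations and functional limit laws for the empirical and quantile processes of uniform non-overlapping $k$-spacings. arXiv:0807.3868, version of December 2026.

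CHATTERJEE, S. (2012). A new approach to strong embeddings. *Probab. Theory Related Fields* **152** 231–264.

CSÖRGŐ, M., CSÖRGŐ, S., HORVÁTH, L. and MASON, D. M. (1986). Weighted empirical and quantile processes. *Ann. Probab.* **14** 31–85.

CSÖRGŐ, M. and HORVÁTH, L. (1986). Approximations of weighted empirical and quantile processes. *Statist. Probab. Lett.* **4** 275–280.

CSÖRGŐ, M. and RÉVÉSZ, P. (1978). Strong approximations of the quantile process. *Ann. Statist.* **6** 882–894.

FERGUSON, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209–230.

FERGUSON, T. S. (1974). Prior distributions on spaces of probability measures. *Ann. Statist.* **2** 615–629.

KIEFER, J. (1970). Deviations between the sample quantile process and the sample df. In *Nonparametric Techniques in Statistical Inference* (M. L. Puri, ed.) 299–319. Cambridge Univ. Press.

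KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975, 1976). An approximation of partial sums of independent rv's and the sample df, I and II. *Z. Wahrsch. verw. Gebiete* **32** 111–131 and **34** 33–58.

KRISHNAPUR, M. (2020). One idea and two proofs of the KMT theorems. arXiv:2008.03287.

MASON, D. M. (1991). A note on weighted approximations to the uniform empirical and quantile processes. In *Sums, Trimmed Sums and Extremes* (M. G. Hahn, D. M. Mason and D. C. Weiner, eds.). Birkhäuser, Boston.

MASON, D. M. and VAN ZWET, W. R. (1987). A refinement of the KMT inequality for the uniform empirical process. *Ann. Probab.* **15** 871–884.

POLLARD, D. (2002). *A User's Guide to Measure Theoretic Probability.* Cambridge Univ. Press.
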